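# The Memory Cost of Exact Gradient-based Training on Analog In-memory Computing

Claude

*Autonomous unpublished manuscript*

## Abstract

On asymmetric analog devices, stochastic gradient descent (SGD) stalls at an error floor. Wu, Gokmen, Rasch and Chen showed that Tiki-Taka removes the floor and recovers the digital rate, at the price of a second array as large as the model. This paper determines how far that price can be lowered. We consider all algorithms that train $D$ analog weights with $M\le D$ bits of auxiliary memory and do not read the weights back. In high dimension and at high accuracy, finding an $\epsilon$-stationary point takes $\tilde\Theta\big(\frac DM\cdot\frac{\Delta L\sigma^2}{\epsilon^4}\big)$ iterations in the worst case. The lower bound holds under Gaussian noise, for linear and nonlinear monotone devices, and it tolerates a limited read-out. The rate of Tiki-Taka therefore requires $\Omega(D)$ auxiliary bits, whereas ideal devices reach it with none.

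## 1 Introduction

Analog in-memory accelerators store a model in the conductances of a resistive array and update it in place, which saves the cost of moving weights. The devices, however, respond differently to upward and downward updates. Wu et al. [1] proved that this asymmetry turns gradient noise into a persistent error of Analog SGD. They also showed that Tiki-Taka [2] converges exactly, under a large-noise condition. Its iteration count is of the digital order

$$K_0:=\Delta L\sigma^2/\epsilon^4,$$

where $\Delta$ is the initial gap, $L$ the smoothness constant and $\sigma^2$ the noise variance.

Tiki-Taka pays for this with one auxiliary cell per weight, so it doubles the hardware. One may hope that a small buffer, a sketch or a low-rank accumulator would do as well. The lower bound of [1] does not exclude this, because it concerns a single update rule.

### 1.1 Main results

We first ask:

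> **Q1)** *Can any algorithm attain the rate of Tiki-Taka with auxiliary memory much smaller than the model?*

We allow arbitrary randomized, time-varying rules that couple all coordinates and know the device response. The answer is negative, which leads to a quantitative question:

> **Q2)** *How many iterations are necessary and sufficient with $M$ auxiliary bits?*

| Algorithm | Devices | Auxiliary memory | Iterations |
|---|---|---|---|
| SGD [20] | ideal | none | $O(K_0)$ |
| Analog SGD [1] | linear response | none | error floor |
| Tiki-Taka [1] | linear response | $D$ cells | $O(K_0)$ |
| Any algorithm [Theorem 2] | monotone response | $M$ bits | $\Omega(K_0D/M)$ |
| Block accumulation [Theorem 3] | monotone response | $M$ bits | $\tilde O(K_0D/M)$ |

*Table 1: Training without reading the weights. The last two rows refer to the regimes of Theorem 2.*

**Our contributions.**

**C1)** We show that an asymmetric array cannot act as its own gradient accumulator. The main tool bounds what any partition of Gaussian samples into product sets reveals about their mean.

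**C2)** We give a convex example on which asymmetry costs a factor $D/M$.

**C3)** For nonconvex objectives, we prove that this factor multiplies the whole complexity $K_0$.

**C4)** We match the lower bound up to logarithmic factors.

### 1.2 Prior art

Later analog methods also keep model-sized auxiliary state. Examples are residual arrays [3, 4], symmetric-point trackers [5] and digital accumulators [7]. Low-rank accumulators have been studied empirically [8]. The known lower bounds concern Analog SGD [1, 4] or the conditioning of the device [6]. To our knowledge, none concerns auxiliary memory.

A penalty of the form "dimension over bits" is familiar from distributed estimation [9, 10], memory-bounded regression [11] and optimization with quantized gradients [12, 13]. In those models the output is a function of a bit-limited transcript. Here the output is an array of real numbers that receives full-precision writes. Those bounds thus do not apply, and on ideal devices the penalty is absent.

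Several of our tools are borrowed. Reverse hypercontractivity is due to Borell [14], and its use in converse theorems follows Liu, van Handel and Verdú [15]. We use a backward scan in the spirit of Propp and Wilson [16], and the Poisson rejection step of exact simulation [17]. The nonconvex instance adapts the chain constructions of [18, 19].

## 2 The Physics and the Memory of Analog Training

### 2.1 Training dynamic with limited memory

Cell $j$ holds a weight $w\in[-\tau_j,\tau_j]$, and we call the product of these intervals the box. As in [1], a *write* of size $x$ acts by

$$w\leftarrow w+x\,q_{\operatorname{sign}(x)}(w/\tau_j).$$

**Assumption 1 (Monotone response).** The functions $q_\pm\in C^1[-1,1]$ satisfy $q_+(1)=q_-(-1)=0$. For some $\lambda\in(0,1]$, both $-q_+'$ and $q_-'$ take values in $[\lambda,1/\lambda]$. Writes satisfy $|x|\le\lambda\tau_j$.

It follows that $\lambda(1\mp w)\le q_\pm(w)\le(1\mp w)/\lambda$, so the weights stay in the box. The asymmetric linear device (ALD) of [1] has $q_\pm(w)=1\mp w$ and $\lambda=1$. The exponential devices listed in [1] are also covered. Throughout, positive constants $c,C$, and those hidden in $O(\cdot)$, depend only on $\lambda$.

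**Assumption 2 (Objective and noise).** The objective $f$ is $L$-smooth, $W_0=0$, and $f(0)-\inf f\le\Delta$. Iteration $k$ supplies $g_k=\nabla f(W_k)+\xi_k$. The $\xi_k$ are i.i.d. with mean zero and $\mathbb E\|\xi_k\|^2\le\sigma^2$.

Our lower bounds use *Gaussian noise*, $\xi_k\sim\mathcal N(0,\sigma^2I/D)$. It satisfies the additional noise assumption made for Tiki-Taka [1, Assumption 5].

**Definition (Controller).** An $(M,R)$-controller keeps a state $S_k\in\{0,1\}^M$. At iteration $k$ it sees $k$, $S_k$, the exact vector $g_k$, and a random seed of unlimited length. It may then read any $R$-bit function of $W_k$. Using arbitrary measurable rules, it chooses $S_{k+1}$ and a finite list of writes for every cell.

Only memory carried between iterations is charged. Analog SGD has $M=R=0$. Tiki-Taka with $b$-bit auxiliary cells has $M=bD$ and $R=0$. Reads are limited because correcting every write by the current weight is impractical [1, Remark 1].

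**Stationarity.** Put $\Gamma_j(w,g)=g\,q_{-\operatorname{sign}(g)}(w/\tau_j)$ and

$$\mathcal G(W)^2=\sum_j\Gamma_j\big([W]_j,\partial_jf(W)\big)^2 .$$

This is the squared speed of noiseless analog gradient descent. We always have $\mathcal G\le(2/\lambda)\|\nabla f\|$, so our lower bounds also apply to the gradient norm. Under the bounded saturation assumption of [1], the two measures are equivalent.

We use the following fact repeatedly. Suppose that on a block $U$ of $m$ cells of range $\tau$, the gradient is $-av$ with $a\ge0$ and $v\in\{\pm m^{-1/2}\}^m$. The root mean square of the response factors is at least their mean, so

$$\mathcal G\ge\lambda a\Big(1-\frac{\langle v,U\rangle}{\tau\sqrt m}\Big).\tag{1}$$

### 2.2 An asymmetric array cannot accumulate

An ideal cell adds up many weak signals. An asymmetric cell forgets part of its past at every write. To quantify this, consider $d$ cells of range $1$, with fixed initial weights $w_0$ and a fixed initial state. Let $\theta$ be uniform on $\{\pm1\}^d$. In place of $g_k$, give the controller

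$$X_k=\delta\theta+Z_k,\qquad Y_k=\kappa w_k+Z_k',$$

where all $Z_k,Z'_k$ are independent standard Gaussian vectors. The second observation models what gradients reveal about the weights. In this experiment the $R$ bits may depend on anything, including $\theta$.

**Proposition 1 (No accumulation).** *There is $c_0=c_0(\lambda)>0$ with the following property. Suppose that $\kappa=0$, or that the cells are ALDs and $0<\kappa\le c_0$. Let $\eta\in(0,1]$ and $\ell=\log((2K+2)/\eta)$. If*

$$\frac{RK}{d}+\delta^2\Big(\frac{MK}{d}+\kappa K\ell+\frac{\ell\log(2/\eta)}{\eta^2}\Big)\le c_0,\tag{2}$$

*then*

$$\mathbb P\Big(\langle\theta,w_K\rangle\ge\tfrac{\sqrt d}{10}\max\{\|w_K\|,\eta\sqrt d\}\Big)\le4e^{-d/2000}.\tag{3}$$

Appendix A contains the proof. The idea is that each cell is nearly determined by its last few coarse pulses. The samples consistent with a given record of pulses and memory states form a product set, and a partition into few product sets reveals little about $\theta$.

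## 3 Performance Limits of Memory-limited Analog Training

We begin with a convex example that applies to every memory size.

**Theorem 1 (Convex lower bound).** *Consider $D\ge C$ cells of common range $\tau$ that satisfy Assumption 1, and let $\epsilon\le c\sigma$. For every $(M,R)$-controller there is a convex $f$ with the following properties. It satisfies Assumption 2 with $L=8\epsilon/(\lambda\tau\sqrt D)$ and $\Delta L=6\epsilon^2/\lambda^2$. It has a minimizer of $\ell_\infty$ norm $\tau/2$. Under Gaussian noise, with probability at least $3/4$, $\mathcal G(W_k)>\epsilon$ for all*

$$k\le c\min\Big\{\frac{D}{R+M\epsilon^2/\sigma^2},\ e^{c\sigma^2/\epsilon^2},\ e^{cD}\Big\}.$$

The proof is in Appendix B. Here $K_0=\Theta(\sigma^2/\epsilon^2)$, so for $R=0$ the first term is $\Theta(K_0D/M)$. On ALDs with $\sigma^2\ge CD\epsilon^2$, the instance also meets the large-noise condition of [1, Theorem 4].

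Theorem 1 leaves open whether the factor $D/M$ is paid only once, in a term of order $\epsilon^{-2}$. Our main theorem shows that it multiplies the leading term.

**Theorem 2 (Nonconvex lower bound).** *Let $\epsilon\le c\min\{\sigma,\sqrt{\Delta L}\}$, $\rho\in(0,1]$, $K_*=K_0/\rho$ and $D\ge CK_*^4$. Suppose that either*

*(a) the devices satisfy Assumption 1 and $\rho\ge e^{-c\sigma^2/\epsilon^2}$; or*

*(b) the devices are ALDs and $\rho\ge C\frac{\sqrt{\Delta L}}{\sigma}\log\frac\sigma\epsilon$.*

*Then there are ranges $\tau_j$, taking at most two values in case (a) and one value in case (b), for which the following holds. For every controller with $M\le\rho D$ and $R\le\rho D\epsilon^2/\sigma^2$, some $f$ satisfying Assumption 2 has, under Gaussian noise,*

$$\mathbb P\big(\mathcal G(W_k)>\epsilon\text{ for all }k\le cK_*\big)\ge3/4.$$

*This $f$ has a global minimizer with $|[W]_j|\le0.6\,\tau_j$ for all $j$.*

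The proof is in Appendix C. It forces the same cells to learn $\Theta(\Delta L/\epsilon^2)$ independent sign vectors in succession.

> **Impact of auxiliary memory.** Case (a) covers any fixed number $\rho\le1$ of bits per weight as $\epsilon\to0$. Case (b) uses exactly the device model of [1], with large noise. In both cases, finishing in $O(K_0)$ iterations without reads requires $\Omega(D)$ auxiliary bits, however they are organized.

## 4 Attaining the Limit: Block Accumulation

A matching algorithm shares a small set of counters among all weights. Split the coordinates into $n$ blocks and visit them cyclically. During a visit, hold $W$ fixed for $B$ iterations, and average the block's gradient coordinates in fixed-point counters to obtain $\hat g$. Then apply $-\alpha\hat g_j$ to each cell $j$ of the block, split into equal admissible writes, and clear the counters.

**Theorem 3 (Convergence of block accumulation).** *Let Assumptions 1 and 2 hold and $\epsilon\le\min\{\sigma,\sqrt{\Delta L}\}$. With $\|\tau\|^2=\sum_j\tau_j^2$, put*

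$$b=\Big\lceil C\log\frac{2D(\sigma+\sqrt{\Delta L}+L\|\tau\|)}{\epsilon}\Big\rceil .$$

*If $M\ge b$, block accumulation with $n=\lceil D/\lfloor M/b\rfloor\rceil$ and suitable $\alpha,B$ is an $(M,0)$-controller. With probability at least $3/4$, it reaches $\mathcal G(W_k)\le\epsilon$ for some $k\le Cn\log(2n)K_0$.*

The proof is in Appendix D.

**Optimal rate.** The arrays of Theorem 2 have $L\|\tau\|=O(\sqrt{\Delta L})$, and hence $b=O(\log D)$. With $M=\lfloor\rho D\rfloor$, their worst-case iteration complexity $K$ therefore satisfies

$$c\,\frac DM\cdot\frac{\Delta L\sigma^2}{\epsilon^4}\ \le\ K\ \le\ C\,\frac DM\cdot\frac{\Delta L\sigma^2}{\epsilon^4}\,\log^2D.$$

## 5 Conclusions and Limitations

Tiki-Taka's linear memory overhead is necessary for its rate. Below one bit per weight, memory and iterations trade off inversely, up to logarithms.

These are worst-case results, so compressed accumulators may still work on structured problems. The bounds weaken once the read rate exceeds $M\epsilon^2/\sigma^2$ bits per iteration. They assume fixed ranges and gradients evaluated at $W_k$, so they do not cover learned rescaling or the mixed weights of [3]. Theorem 2 needs polynomially large dimension. Whether its single-range version holds at small noise remains open.

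## References

[1] Z. Wu, T. Gokmen, M. J. Rasch, T. Chen. Towards exact gradient-based training on analog in-memory computing. arXiv:2406.12774.

[2] T. Gokmen, W. Haensch. Algorithm for training neural networks on resistive device arrays. *Front. Neurosci.*, 2020.

[3] Z. Wu, Q. Xiao, T. Gokmen, O. Fagbohungbe, T. Chen. Analog in-memory training on general non-ideal resistive elements: The impact of response functions. arXiv:2502.06309.

[4] J. Li, Z. Wu, G. Liu, T. Gokmen, T. Chen. In-memory training on analog devices with limited conductance states via multi-tile residual learning. arXiv:2510.02516.

[5] Q. Xiao, J. Li, Z. Wu, T. Gokmen, T. Chen. Dynamic symmetric point tracking. arXiv:2602.21321.

[6] Z. Wu, Q. Xiao, T. Gokmen, T. Chen. Optimization under persistent state-dependent bias. arXiv:2607.26032.

[7] Z. Wu, T. Gokmen, O. Fagbohungbe, T. P. Xiao, T. Chen. Making analog training scale. arXiv:2609.36584.

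[8] S. Huang, B. Hoskins, M. Daniels, M. Stiles, G. Adam. Low-rank gradient descent for memory-efficient training of deep in-memory arrays. *ACM JETC*, 2023.

[9] A. Garg, T. Ma, H. Nguyen. On communication cost of distributed statistical estimation and dimensionality. arXiv:1405.1665.

[10] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. arXiv:1506.07216.

[11] J. Steinhardt, J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

[12] P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. *ISIT*, 2020.

[13] M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.

[14] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

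[15] J. Liu, R. van Handel, S. Verdú. Second-order converses via reverse hypercontractivity. arXiv:1812.10129.

[16] J. Propp, D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algorithms*, 1996.

[17] A. Beskos, O. Papaspiliopoulos, G. Roberts. Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli*, 2006.

[18] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[19] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[20] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

# Supplementary Material

## A Proof of Proposition 1: No Accumulation

### A.1 Product sets reveal little

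Let $P_\mu$ be the law of $K$ independent $\mathcal N(\mu,I_d)$ vectors. A *rectangle* is a measurable set $A_0\times\dots\times A_{K-1}$ with $A_k\subseteq\mathbb R^d$.

**Lemma 1 (Rectangle lemma).** *Every family of $N\ge1$ disjoint rectangles satisfies*

$$\sum_A\ \sup_{\|\mu\|\le r}P_\mu(A)\le\exp\big(r\sqrt{2\log N}\big).$$

*Proof.* The claim is trivial if $r=0$. It is also trivial if $r\ge\sqrt{2\log N}$, because the sum is at most $N$. Otherwise, define $\nu\in(0,1)$ by $\nu^2=r/\sqrt{2\log N}$.

Let $Z$ be standard Gaussian and $T_\nu h(z)=\mathbb E\,h(\nu z+\sqrt{1-\nu^2}Z)$. Borell's inequality [14] states that, under the Gaussian measure,

$$\|T_\nu h\|_q\ge\|h\|_p\qquad\text{for }h\ge0,\quad q<p<1,\quad\nu^2\le\frac{1-p}{1-q}.$$

Here $\|h\|_0=\exp\mathbb E\log h$. We use $q=0$ and $p=1-\nu^2$.

Let $Q_y$ be the law of $K$ independent $\mathcal N(\nu y,(1-\nu^2)I)$ vectors, and let $\bar Q=\mathbb E\,Q_Z$. With $h_k(z)=\mathbf 1\{\mu+z\in A_k\}$, we have $Q_{\mu/\nu+z}(A)=\prod_kT_\nu h_k(z)$. Applying Borell's inequality to each factor gives the first inequality in

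$$\frac{\log P_\mu(A)}{1-\nu^2}\le\mathbb E\log Q_{\mu/\nu+Z}(A)\le\frac{\|\mu\|^2}{2\nu^2}+\log\bar Q(A).$$

The second is Jensen's inequality after changing measure from $\mathcal N(\mu/\nu,I)$ to $\mathcal N(0,I)$.

Hence $P_\mu(A)\le e^{r^2/(2\nu^2)}\bar Q(A)^{1-\nu^2}$. By concavity and disjointness, $\sum_A\bar Q(A)^{1-\nu^2}\le N^{\nu^2}$. Substituting the value of $\nu$ proves the lemma. ∎

### A.2 Proof of the proposition

Every run coincides with a run in which the $RK$ extra bits are replaced by a fixed string. We may therefore take $R=0$ and multiply the final probability by $2^{RK}$. We also fix the controller's seed.

**Step 1: A short description of the final weights.** Put $h=\lambda/\lceil12800/(\lambda\eta)^2\rceil$. Round every write $x$, independently and without bias, to an adjacent multiple $\hat x$ of $h$. Then $|\hat x|\le\lambda$, $x\hat x\ge0$ and $\operatorname{Var}\hat x\le h|x|$.

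Apply the rounded writes to a copy $\tilde w$ of the array, which does not affect the run. Condition on the run, and let $e$ be one coordinate of $\tilde w-w$. A write of size $x$ is a $(1-\lambda|x|)$-Lipschitz map, and $q_\pm\le2/\lambda$. So one write gives

$$\mathbb E\,e_{\rm new}^2\le(1-\lambda|x|)\,\mathbb E\,e^2+4h|x|/\lambda^2 .$$

By induction, $\mathbb E e^2\le4h/\lambda^3\le\eta^2/3200$. Thus $\|\tilde w_K-w_K\|\le\eta\sqrt d/40$ with conditional probability at least $1/2$.

Let $n=\lceil\log(80/\eta)/(\lambda h)\rceil$. Define $\hat w$ by applying to each initial weight only its last $n$ nonzero rounded writes, or all of them if there are fewer. Each of these writes is $(1-\lambda h)$-Lipschitz, so $\|\hat w-\tilde w_K\|_\infty\le\eta/40$.

If the event in (3) holds and $\|\hat w-w_K\|\le\eta\sqrt d/20$, then

$$\langle\theta,\hat w\rangle\ge\sqrt d\,\|\hat w\|/21>0.\tag{4}$$

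The probability in (3) is therefore at most twice that of (4).

**Step 2: Generating $Y_k$ from coins.** This step is needed only when $\kappa>0$. On an ALD, the writes to a cell during iteration $i$ compose to

$$w\mapsto(1-p_i^+-p_i^-)w+p_i^+-p_i^-,\qquad p_i^\pm\ge0,\quad p_i^++p_i^-\le1.$$

A *coin* for this cell at time $k$ scans $i=k-1,\dots,0$. At iteration $i$ it uses a fresh uniform variable to stop with output $\pm1$ with probability $p_i^\pm$. If it never stops, it outputs a random sign whose mean is the initial weight. Given the past, such coins are independent, and their mean is the current weight $w$.

We sample $\mathcal N(\kappa w,1)$ by repeated trials. A trial draws $y$ with density proportional to $e^{-y^2/2+\kappa|y|}$, and then $H\sim\operatorname{Poisson}(2\kappa|y|)$. It is accepted if $H$ fresh coins all equal $\operatorname{sign}(y)$. Given $y$, this has probability $e^{-\kappa|y|+\kappa wy}$. The first accepted $y$ thus has exactly the required law.

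A trial with $H=0$ is always accepted. We toss all coins of all trials before the first such trial, whether needed or not. The list of coins then depends only on the pairs $(y,H)$. For small $\kappa$,

$$a:=\mathbb E[e^H\mathbf 1_{H\ge1}]=\mathbb E\big[e^{2(e-1)\kappa|y|}-e^{-2\kappa|y|}\big]=O(\kappa).$$

Summing a geometric series over the trials, the total number $J$ of coins satisfies $\mathbb Ee^J\le(1-a)^{-Kd}$. Hence $J\le C\kappa Kd+d$, except with probability $e^{-d}$.

**Step 3: Transcripts are rectangles.** Fix all auxiliary randomness, with $J$ within this bound. When $\kappa=0$, this includes the $Y_k$, and $J=0$. The run is now a function of $(X_0,\dots,X_{K-1})$. Its *transcript* consists of:

- the states $S_1,\dots,S_K$;
- the output of every coin, and its stopping iteration if it has one;
- for every cell, the rounded writes used in $\hat w$, with their iteration numbers.

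The transcript determines $\hat w$ and every $Y_k$. The number $N$ of transcripts is at most $2^{MK}(2K+2)^J(1+2K/h)^{nd}$, so

$$\log N\le C\big(MK+\kappa Kd\ell+d\eta^{-2}\ell\log(2/\eta)\big).\tag{5}$$

Fix a transcript $\pi$ that occurs. Let $A_i$ be the set of values of $X_i$ for which iteration $i$, run with the recorded $S_i$ and $Y_i$, meets three conditions.

1. It produces the recorded $S_{i+1}$.
2. It stops, with the recorded output, each coin recorded as stopping at $i$. It does not stop any coin recorded as passing through $i$.
3. Its nonzero rounded writes to each cell are those recorded for iteration $i$. If a cell's record has $n$ entries, this is relaxed as follows. At the earliest recorded iteration the list need only end with the recorded writes, and earlier iterations are unconstrained.

Every input with transcript $\pi$ lies in $\prod_iA_i$. Conversely, take an input in this product. By induction on time, its run has the recorded states, coins and values $Y_i$. Condition 3 then shows that its transcript is $\pi$. The transcripts therefore partition the inputs into rectangles.

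**Step 4: Conclusion.** For fixed $\hat w$, Hoeffding's inequality shows that (4) holds for at most a fraction $e^{-d/882}$ of all $\theta$. By Lemma 1 with $r=\delta\sqrt d$, the probability of (4) is at most

$$e^{-d/882}\sum_\pi\max_\theta P_{\delta\theta}(\pi)\le\exp\big(-d/882+\delta\sqrt{2d\log N}\big).$$

By (2) and (5), this is at most $e^{-d/1000}$ when $c_0$ is small. The probability in (3) is thus at most $2^{RK+1}(e^{-d}+e^{-d/1000})\le4e^{-d/2000}$. ∎

## B Proof of Theorem 1: Convex Lower Bound

Draw $\theta$ uniformly from $\{\pm1\}^D$. Put $r=\tau\sqrt D$, $a=2\epsilon/\lambda$ and $y=\langle\theta,W\rangle/\sqrt D$. Let $f(W)=h(y)$, where $h'=-a$ on $(-\infty,r/4]$, $h'=0$ on $[r/2,\infty)$, and $h'$ is affine in between. Then $f$ is convex, with $L=4a/r$ and $\Delta=3ar/8$, and $\tau\theta/2$ is a minimizer.

While $y\le r/4$, inequality (1) gives $\mathcal G\ge3\epsilon/2$. During that time, $-\sqrt D\,g_k/\sigma=\delta\theta+Z_k$ with $\delta=a/\sigma$. Up to the first iterate with $y>r/4$, the run therefore coincides with the experiment of Proposition 1 for $d=D$ and $\kappa=0$. That iterate satisfies the event in (3) with $\eta=1$.

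For small $c$, condition (2) holds at every time in the stated range. A union bound over these times shows that such an iterate occurs with probability at most $4(ce^{cD}+1)e^{-D/2000}\le1/4$. The same bound then holds for some fixed $\theta$. ∎

## C Proof of Theorem 2: Nonconvex Lower Bound

### C.1 The hard instance

For an integer $T$ chosen below, put $m=\lfloor D/(2T)\rfloor$ and $d=mT\ge D/4$. Set $r=10$ in case (a) and $r=10\sqrt T$ in case (b).

The variables are $V\in\mathbb R^d$, with range $r/\sqrt d$, and $U_1,\dots,U_T\in\mathbb R^m$, with range $10/\sqrt m$. Any remaining cells have the latter range and do not enter the objective. In case (b) all ranges are equal.

Draw independent uniform *keys* $v_t\in\{\pm d^{-1/2}\}^d$ and *latches* $u_t\in\{\pm m^{-1/2}\}^m$. Call the keys *incoherent* if $|\langle v_s,v_t\rangle|\le1/(2T)$ for all $s\ne t$. Put $z_t=\langle u_t,U_t\rangle$, which lies in $[-10,10]$ on the box. Set $z_0=6$ and $z_{T+1}=0$.

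Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\psi(z)=\chi(z-1),\qquad\phi(z)=\int_{-\infty}^z\chi(x+11)\chi(6-x)\,dx,\qquad a_t=\chi(z_{t-1}-3)\big(1-\chi(z_t-3)\big).$$

Then $0\le\phi\le17$, $\phi'=1$ on $[-10,5]$, and $\phi$ is constant on $[6,\infty)$. The objective is

$$F=\Phi-\sum_{t=1}^Ta_tG_t(V)\phi(z_t)-\Lambda\sum_{t=1}^T\big(\psi(z_t)+\psi(z_{t+1})\big)\phi(z_t),\tag{6}$$

where

$$\text{(a)}\quad\Phi=-\sum_ta_t\phi(\langle v_t,V\rangle),\qquad G_t=\psi(\langle v_t,V\rangle);$$

$$\text{(b)}\quad\Phi=\Big(1+\big\|V-\textstyle\sum_ta_tv_t\big\|^2\Big)^{1/2},\qquad G_t=\chi\big(2-16\|V-v_t\|^2\big).$$

At stage $t$, the term $\Phi$ pulls $V$ toward $v_t$. This opens the gate $G_t$, which lets $z_t$ grow and activates the next key.

Each $z_t$-derivative of the first two terms of (6) is bounded in absolute value by an absolute constant $C_1$. We set $\Lambda=C_1+34$.

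**Lemma 2 (Geometry).** *For incoherent keys and an absolute constant $C_0\ge1$, the following hold.*

*(i) $F$ is $C_0$-smooth, $F(0)-\inf F\le C_0T$, and the point $V=0$, $U_t=6u_t$ is a global minimizer.*

*(ii) $\mathcal G>\lambda/5$ at every point of the box with $z_T\le5$.*

*Proof.* (i) The matrix of keys has operator norm at most $2$, by Gershgorin's theorem. In case (a), every summand has bounded Hessian in the variables $z_t$ and $\langle v_t,V\rangle$. Each summand involves $O(1)$ of these variables, and each variable occurs in $O(1)$ summands. This proves smoothness in case (a), and it also handles the last sum in case (b).

In case (b), the keys are at distance at least $1$ from each other. The gates thus have disjoint supports, and the middle sum has bounded Hessian. Next, write $\Phi=H(V-\sum a_tv_t)$ with $H(x)=\sqrt{1+\|x\|^2}$. Its Hessian is

$$J^\top(\nabla^2H)J-\sum_t\langle\nabla H,v_t\rangle\nabla^2a_t,$$

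where $J$ is the Jacobian of the inner map. Both $J$ and $\nabla^2H$ have bounded norm. The sum is tridiagonal in $z$ with bounded entries. This proves smoothness in case (b).

At the stated point, all $a_t$ vanish and every summand of the last sum is maximal. At any other point, an index with $a_t\ne0$ has $z_t<4$. Relative to the stated point, such an index raises the last term by at least $\Lambda$ and lowers the first two by at most $34$. The stated point is therefore a minimizer. Its value is at least $-34\Lambda T$, while $F(0)\le\sqrt2$.

(ii) The $z_t$-derivative of the last term of (6) is at most $-\Lambda(\psi(z_t)+\psi(z_{t+1}))\phi'(z_t)\le0$. Suppose some $t$ has $z_t\le5$ and $\max\{z_t,z_{t+1}\}\ge2$. Then $\partial_{z_t}F\le-1$, and (1) gives $\mathcal G\ge\lambda/2$.

Otherwise, let $t$ be the first index with $z_t\le5$. By induction, $z_s<2$ for all $s\ge t$. In a neighborhood of the point, $a_t=1$ and all other $a_s$ vanish. There are three possibilities.

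- If $G_t(V)=1$, then again $\partial_{z_t}F\le-1$ and $\mathcal G\ge\lambda/2$.
- If $G_t(V)<1$ in case (a), then $-10\le\langle v_t,V\rangle<2$ and $\nabla_VF=-\beta v_t$ with $\beta\ge1$. Inequality (1) gives $\mathcal G\ge0.8\lambda$.
- If $G_t(V)<1$ in case (b), then $\|V-v_t\|>1/4$ and $\nabla_VF=\beta(V-v_t)$ with $\beta\ge1/\Phi$. So $\|\nabla_VF\|\ge1/\sqrt{17}$. Every coordinate of $V$ is pushed toward that of $v_t$, so its response factor is at least $1-1/r\ge0.9$. Hence $\mathcal G>1/5$. ∎

**Scaling.** Put $\gamma=5C_0\epsilon/(\lambda L)$ and $T=\lfloor\Delta/(L\gamma^2)\rfloor=\Theta(\Delta L/\epsilon^2)$. Multiply all ranges by $\gamma$ and let $f(W)=L\gamma^2F(W/\gamma)/C_0$. For incoherent keys, $f$ satisfies Assumption 2, and the threshold $\lambda/5$ becomes $\epsilon$. We continue in unscaled units. There the noise is $\mathcal N(0,\bar\sigma^2I/D)$, with $\bar\sigma=\lambda\sigma/(5\epsilon)\ge1$.

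### C.2 Every stage is slow

Let $E_t$ be the set of points of the box at which, for some $s\ge t$,

$$z_s\ge1\qquad\text{or}\qquad\langle v_s,V\rangle\ge\tfrac1{10}\max\{\|V\|,1\}.\tag{7}$$

Let $F^t$ be obtained from (6) by setting $z_s=0$ and $G_s=0$ for all $s\ge t$. It depends only on $v_1,\dots,v_t$ and $u_1,\dots,u_{t-1}$.

Near a point of the box outside $E_t$, the quantities $\psi(z_s)$, $\chi(z_s-3)$ and $G_s$ vanish for all $s\ge t$. For the gates, this uses $\|V\|\le10$ in case (a). In case (b), it uses that $\|V-v_s\|\le1/2$ implies (7). Hence $\nabla F=\nabla F^t$ outside $E_t$.

Differentiation gives

$$\nabla_VF^t=b_0V+\sum_{s=1}^tb_sv_s,\qquad\nabla_{U_s}F^t=b_s'u_s\quad(s<t),\tag{8}$$

and all other blocks vanish. In case (a), $b_0=0$. If $v_1,\dots,v_{t-1}$ are incoherent, all coefficients are bounded by an absolute constant $C_2$.

Put $K_1=c_1\bar\sigma^2/\rho$ for a small constant $c_1$. Then $T\le K_*$, $TK_1\le K_*$ and $TK_1=\Theta(K_*)$.

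**Lemma 3 (One stage).** *Fix $t$ and times $i\le k\le i+K_1$, with $i=0$ if $t=1$. Consider the hybrid run that uses $F^{t-1}$ before iteration $i$ and $F^t$ from then on. Conditionally on any $(v_s,u_s)_{s<t}$ with incoherent keys, $\mathbb P(W_k\in E_t)\le3/D$.*

*Proof.* The hybrid run is independent of $u_s$ for $s\ge t$ and of $v_s$ for $s>t$. By Hoeffding's inequality, the corresponding events in (7) have total probability at most $2Te^{-m/200}$. It remains to treat $v_t$. Condition on the seed and the run before iteration $i$, which are independent of $v_t$.

From iteration $i$ on, round the coefficients in (8) toward zero to multiples of $D^{-3}$. This changes the mean gradient by at most $(r+2T)D^{-3}\le3D^{-2}$. Over at most $K_1\le D$ iterations, the relative entropy between the original and rounded runs is at most $4.5D^{-2}$. By Pinsker's inequality, their total variation distance is at most $2/D$.

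We now realize the rounded run in the experiment of Proposition 1, with

$$\theta=\sqrt d\,v_t,\qquad w=\sqrt d\,V/r,\qquad\eta=1/r,\qquad\delta=4C_2/\bar\sigma.$$

Take $\kappa=0$ in case (a) and $\kappa=r\delta$ in case (b). The extra bits supply the rounded coefficients $\tilde b$ and the controller's reads. This takes $R'=R+O(T\log D)$ bits per iteration. Cells outside $V$ affect the run only through these bits.

Put $(\alpha_1,\alpha_2)=\sqrt{D/d}\,(\tilde b_0,\tilde b_t)/(4C_2)$, so that $|\alpha_1|,|\alpha_2|\le1/2$. With a fresh standard Gaussian $Z''$, the controller forms

$$\frac{\bar\sigma}{\sqrt D}\Big(\alpha_1Y+\alpha_2X+\sqrt{1-\alpha_1^2-\alpha_2^2}\,Z''\Big)\sim\mathcal N\big(\tilde b_0V+\tilde b_tv_t,\ \bar\sigma^2I/D\big).$$

It generates the rest of the stochastic gradient from the known vectors $(v_s,u_s)_{s<t}$ and fresh noise. The event for $v_t$ in (7) is exactly the event in (3).

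We check (2) for $K=K_1$, which covers all shorter runs. We have

$$\frac{R'K_1+\delta^2MK_1}{d}=O\Big(c_1+\frac{K_*\log D}{D}\Big).$$

In case (a), the remaining term is $O(\bar\sigma^{-2}\log(2\bar\sigma/\rho))$. It is small by the hypotheses on $\epsilon$ and $\rho$.

In case (b), the hypotheses imply $\sqrt{\Delta L}\le\sigma$ and $\rho\ge\epsilon/\sigma$, so $\ell=O(\log(\sigma/\epsilon))$. Since $\kappa=O(\sqrt{\Delta L}/\sigma)$, a large $C$ ensures $\kappa\ell\le c_1\rho$. The remaining terms then total at most $\delta^2K_1\kappa\ell+(\kappa\ell)^2=O(c_1^2)$.

Choose $c_1$ first, and then the constants $c,C$ of the theorem. Proposition 1 applies, and

$$\mathbb P(W_k\in E_t)\le2Te^{-m/200}+2/D+4e^{-d/2000}\le3/D.$$

The last step uses $m\ge D^{3/4}/4$ and $D\ge C$. ∎

### C.3 Proof of the theorem

Let $k_t$ be the first time the true run enters $E_t$, and put $k_0=0$. These times are nondecreasing in $t$. If $k_T\le TK_1$, then some $t$ has $k_t-k_{t-1}\le K_1$ and $k_t\le K_*$.

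Couple the true and hybrid runs by using the same noise and seed. On the event $\{k_{t-1}=i,\ k_t=k\}$, the true run agrees through $W_k$ with the hybrid run of Lemma 3. There are at most $4K_*^3$ relevant triples $(t,i,k)$. Hence

$$\mathbb P(\text{keys incoherent and }k_T\le TK_1)\le12K_*^3/D\le1/8 .$$

By Hoeffding's inequality, the keys are incoherent with probability at least $1-T^2e^{-d/(8T^2)}\ge1/2$. So for some fixed incoherent keys and some fixed latches, $\mathbb P(k_T\le TK_1)\le1/4$.

Before time $k_T$ we have $z_T<1$. Lemma 2 then gives $\mathcal G>\epsilon$ after scaling. Since $TK_1=\Theta(K_*)$, the theorem follows. ∎

## D Proof of Theorem 3: Convergence of Block Accumulation

Put $Q=2/\lambda$, $p=1+\lceil\log_2n\rceil$, $\beta=1/(pL)$ and $\alpha=\beta/Q$. Round each incoming gradient coordinate to a multiple of $\zeta$. We first analyze counters that never overflow.

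Consider one sweep. Let $W^i$ be the weight after block $i$, and let $v=W^n-W^0$. Collect the block averages in $\hat g$, and put $e=\hat g-(\nabla_if(W^{i-1}))_{i\le n}$, where $\nabla_i$ is the gradient on block $i$. Because the noise is i.i.d.,

$$\mathbb E\|e\|^2\le2\sigma^2/B+2D\zeta^2.$$

Successive writes in one direction decrease the response factor for that direction. So $v_j\hat g_j\le0$ and

$$\alpha\,|\Gamma_j([W^n]_j,\hat g_j)|\le|v_j|\le\beta|\hat g_j|.\tag{9}$$

**Descent.** Apply smoothness to each block update and use (9). This gives

$$f(W^n)-f(W^0)\le-\frac{\|v\|^2}\beta+\|e\|\|v\|+\frac L2\|v\|^2\le-\frac{\|v\|^2}{4\beta}+\beta\|e\|^2.\tag{10}$$

**Stale gradients.** We use the Rademacher–Menshov halving argument. For $s<t$, let $E_{s,t}=(\nabla_if(W^t)-\nabla_if(W^{i-1}))_{s<i\le t}$. We claim that

$$\|E_{s,t}\|\le\big(1+\lceil\log_2(t-s)\rceil\big)L\|W^t-W^s\|.$$

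For $t-s=1$, this is smoothness. Otherwise, split at a midpoint $u$. The vector $E_{s,t}$ differs from $(E_{s,u},E_{u,t})$ by a coordinate restriction of $\nabla f(W^t)-\nabla f(W^u)$, whose norm is at most $L\|W^t-W^s\|$. The displacements over the two halves are orthogonal, so the claim follows by induction. In particular, $\|E_{0,n}\|\le\|v\|/\beta$.

**Stationarity.** Each $\Gamma_j(w,\cdot)$ is $Q$-Lipschitz. Together with (9), this gives $\mathcal G(W^n)\le Q(2\|v\|/\beta+\|e\|)$. By (10),

$$\mathcal G(W^n)^2\le Q^2\Big(\frac{32}\beta\big(f(W^0)-f(W^n)\big)+34\|e\|^2\Big).$$

For a large constant $C'$, take $B=\lceil C'\sigma^2/\epsilon^2\rceil$ and $\zeta=\epsilon/(C'\sqrt D)$, and run $J=\lceil C'p\Delta L/\epsilon^2\rceil$ sweeps. After telescoping, the expected average of $\mathcal G^2$ over the sweep endpoints is at most $\epsilon^2/8$. Some endpoint thus has $\mathcal G\le\epsilon$ with probability at least $7/8$. The number of iterations is $K=nBJ=O(n\log(2n)K_0)$.

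**Memory.** On the box, $\|\nabla f\|\le\sqrt{2\Delta L}+L\|\tau\|$. With probability at least $7/8$, all $K$ noise vectors have norm at most $\sigma\sqrt{8K}$. On this event, every counter is an integer of magnitude at most

$$B\Big(1+\frac{\sqrt{2\Delta L}+L\|\tau\|+\sigma\sqrt{8K}}\zeta\Big),$$

which fits in $b$ bits. The finite-memory run then agrees with the run analyzed above. Each block has at most $\lfloor M/b\rfloor$ cells, and the schedule depends only on $k$. So $M$ bits suffice, and the success probability is at least $3/4$. ∎
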